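\documentclass{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EXPN}{\mathrm{EXPN}}
\newcommand{\EXPThree}{\mathrm{EXP3}}

\begin{document}

\title{Watch the Total Weight: \\ A Short Proof for Adversarial Bandits in a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An individual who sees how her neighbors fare can learn faster than one who acts alone. Celis and Salehi quantified this for adversarial bandits: their algorithm $\EXPN$ has regret at most $\E\big[2\sqrt{(T+\sum_t\gamma_t)\ln K}\big]$, where $\gamma_t$ measures how much of the exploration at time $t$ is left to the individual. We give a short, self-contained proof of this theorem, with the same constant and for arbitrary neighbors. The proof rests on one linear recursion: when the weights are suitably scaled, their total is in expectation at most an average of its previous value and $K$. It needs no logarithmic potential, no intermediate regret bound and no auxiliary lemma. The update parameter of $\EXPN$ looks one step ahead at the neighbors' distributions. We show that the same recursion, and hence the same bound, holds without this look-ahead.
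\end{abstract}

\section{Introduction}

People who face the same choice again and again often watch one another. A neighbor who tries an unfamiliar option pays for the experiment, and everyone nearby learns the outcome. Celis and Salehi \cite{CS2017} model this as a multi-armed bandit played by the members of a network. Their main theorem bounds the regret of an individual who runs a multiplicative-weight update algorithm, $\EXPN$, while her neighbors behave in any way they like. The bound moves from the bandit rate $\sqrt{KT\ln K}$ to the full-information rate $\sqrt{T\ln K}$ as the neighbors explore more.

The individual cannot know in advance how helpful her neighbors will be, so her update parameter must change over time. This accounts for most of the length of the analysis. The usual route first proves a regret bound for a general decreasing sequence of parameters, by following a logarithmic potential whose definition changes at every step. It then substitutes the chosen sequence and estimates the resulting sum. This raises a question: \emph{can the particular choice of parameter be used from the start, so that neither stage is needed?}

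We show that it can. Decreasing the parameter by a factor $\theta$ raises each weight to the power $\theta$. With the parameter of \cite{CS2017}, the noise of the same step inflates the total weight by a factor of at most $K^{1-\theta}$. Dividing every weight by $K$ cancels this factor, and what is left is a linear recursion.

\subsection{Summary of Our Results}

There are $K\ge 2$ arms. At each time $t=1,\dots,T$ an adversary assigns a reward $g_j(t)\in[0,1]$ to each arm $j$, and the individual selects an arm $a(t)$. Her \emph{regret} is
\[
R=\max_k\ \E\left[\sum_{t=1}^T g_k(t)-\sum_{t=1}^T g_{a(t)}(t)\right].
\]

\paragraph{The Model.}
We work in the model of \cite{CS2017}. The individual has $b$ neighbors, and time step $t$ proceeds as follows.
\begin{enumerate}[label={(\arabic*)},topsep=2pt,itemsep=1pt,parsep=0ex]
\item The rewards $g(t)$, the individual's distribution $p(t)$ and the neighbors' distributions $q^1(t),\dots,q^b(t)$ are fixed. The rewards and the neighbors' distributions may depend arbitrarily on the past and on each other.
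\item The $b+1$ players draw their arms independently from their distributions.
\item The individual sees the arms drawn, the rewards of those arms, and $q^1(t),\dots,q^b(t)$.
\end{enumerate}

\paragraph{The Short Proof.}
We prove the main theorem of \cite{CS2017} (Theorem 4.1 there, Theorem~\ref{thm:main} here). The whole argument is in Section~\ref{sec:proof}, and it uses only the three scalar inequalities of Section~\ref{sec:prelim}.

\paragraph{Removing the Look-Ahead.}
The parameter with which \cite{CS2017} forms $p(t)$ depends on the distributions $q^i(t)$, which the individual sees only after she has played. We show that she may use the previous step's parameter instead, at no cost in the bound (Theorem~\ref{thm:causal}). To our knowledge this statement is new.

\section{Related Work}

$\EXPN$ descends from the $\EXPThree$ algorithm \cite{ACFS2002}. Its estimator divides by the probability that an arm is observed. The same is done for bandits with \emph{side observations} \cite{MS2011,ACGM2013} and for \emph{cooperative} bandits \cite{CGM2019,BM2019}. Bounding this probability through $1-x\le e^{-x}$, as we do, is standard (see, e.g., \cite{BM2019}).

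Update parameters that \emph{adapt to the data} were studied by Auer, Cesa-Bianchi and Gentile \cite{ACG2002}. The proof in \cite{CS2017} combines their summation lemma with the potential argument of \cite[Theorem 3.1]{BC2012}. The analyses in \cite{KNVM2014,KNV2016} have the same two stages, with the potential handled as in \cite{GO2007}.

The closest argument to ours is that of Chernov and Zhdanov \cite{CZ2010} for the full-information setting (see also \cite{C2010}). From them we take the idea of writing the weights as exponentials of the regret, raising them to a power when the parameter changes, and bounding their total. Their weights carry a running sum of error terms, which a separate lemma estimates at the end. Comparing each weight with a power of itself by a linear inequality also appears in \cite{GSE2014}. Our addition is the scaling that removes the running sum, together with a recursion that remains valid when the parameter is random.

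The usual way to avoid a \emph{look-ahead} is to replace the unknown current term by its largest possible value. This puts an additive $K$ under the square root, as in \cite[Theorem 1]{KNVM2014}. In the full-information setting, AdaHedge \cite{REGK2014} uses a Bernstein-type bound on the exponential and pays only an additive $O(\ln K)$. Our proof of Theorem~\ref{thm:causal} borrows the idea of keeping the third-order term, which for nonnegative loss estimates has a favorable sign.

\section{Technical Overview for the Adversarial Setting}

\subsection{Preliminaries}
\label{sec:prelim}

Let $\ell_j(t)=1-g_j(t)\in[0,1]$ be the \emph{loss} of arm $j$. We write $\E_t$ for the expectation conditioned on everything fixed before the draws at time $t$, including $g(t)$, $p(t)$ and all $q^i(t)$. We use the inequalities
\[
1+x\le e^x\quad(x\in\mathbb R),\qquad
e^{-x}\le 1-x+\tfrac{x^2}{2}\quad(x\ge0),\qquad
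x^\theta\le\theta x+1-\theta\quad(x>0,\ 0\le\theta\le1).
\]
The last one is Bernoulli's inequality.

\subsection{Formal Statement of Results}

Define
\[
s_j(t)=p_j(t)+\sum_{i=1}^b q^i_j(t),\qquad
\gamma_t=\sum_{j=1}^K\frac{p_j(t)}{s_j(t)},\qquad
S_t=\sum_{c=1}^t(1+\gamma_c),\qquad
\delta_t=\sqrt{\frac{\ln K}{S_t}}
\]
for $t\ge1$, and let $S_0=0$.

\begin{thm}[Celis and Salehi \cite{CS2017}]
\label{thm:main}
For every adversary, every behavior of the $b$ neighbors and every $T$, the regret of $\EXPN$ satisfies
\begin{equation}\label{eq:bound}
R\le\E\left[2\sqrt{\left(T+\sum_{t=1}^T\gamma_t\right)\ln K}\right].
\end{equation}
\end{thm}

\begin{thm}
\label{thm:causal}
The bound \eqref{eq:bound} also holds if, at each time $t\ge2$, $\EXPN$ forms $p(t)$ with the parameter $\delta_{t-1}$ in place of $\delta_t$.
\end{thm}

\subsection{The $\EXPN$ Algorithm}
\label{sec:alg}

Arm $j$ is observed at time $t$ with probability $p'_j(t)=1-(1-p_j(t))\prod_{i=1}^b(1-q^i_j(t))$. The algorithm uses the estimator
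\[
\hat\ell_j(t)=
\begin{cases}
\ell_j(t)/p'_j(t)&\text{if arm $j$ is observed at time $t$,}\\
0&\text{otherwise,}
\end{cases}
\]
which satisfies $\E_t[\hat\ell_j(t)]=\ell_j(t)$ and $\E_t[\hat\ell_j(t)^2]\le1/p'_j(t)$. It selects arm $j$ with probability
\begin{equation}\label{eq:rule}
p_j(t)\ \propto\ \exp\left(-\delta_t\sum_{c<t}\hat\ell_j(c)\right).
\end{equation}

This is the adaptive version of $\EXPN$, without uniform exploration, that is analyzed in \cite[Section 4.4 and Appendix A.2]{CS2017}. Two points about it need comment.
\begin{enumerate}[topsep=2pt,itemsep=1pt,parsep=0ex]
\item \emph{Losses.} The estimator is introduced in \cite{CS2017} for rewards, but the proof there uses negative exponents, and its appendix version uses losses. We follow the proof. With reward estimates and no uniform exploration the theorem would be false (see Appendix~\ref{sec:rewards}).
\item \emph{Look-ahead.} Rule \eqref{eq:rule} is implicit, because $\delta_t$ depends on $\gamma_t$. Given the $q^i(t)$, a solution exists: the quantity $\delta_t^2(S_{t-1}+1+\gamma_t)$ is continuous in $\delta_t$ and runs from $0$ to $\infty$. Our proof applies to any solution fixed before the draws. The rule in Theorem~\ref{thm:causal} is explicit and uses only past observations.
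\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\begin{proof}
Let $h_t=\sum_j p_j(t)\ell_j(t)$, and define
\[
r_j(t)=\sum_{c=1}^t\big(h_c-\hat\ell_j(c)\big),\qquad
w_j(t)=\frac1K\,e^{\delta_t r_j(t)},\qquad
W_t=\sum_{j=1}^K w_j(t),
\]
with $w_j(0)=1$. The estimator is unbiased, so $R=\max_k\E[r_k(T)]$.

Fix $t$, drop it from the notation where possible, and let $\theta=\sqrt{S_{t-1}/S_t}$. Thus $\theta=0$ if $t=1$, and $\delta_t=\theta\delta_{t-1}$ otherwise. In both cases
\begin{equation}\label{eq:update}
w_j(t)=w_j(t-1)^\theta\,K^{\theta-1}\,e^{\delta_t(h-\hat\ell_j)}.
\end{equation}
Since $1-p'_j\le e^{-s_j}\le 1/(1+s_j)$, we have $1/p'_j\le 1+1/s_j$, and so
\begin{equation}\label{eq:info}
\sum_j p_j/p'_j\le 1+\gamma_t.
\end{equation}
Using $e^{-x}\le1-x+x^2/2$, then $1+x\le e^x$, and then $\delta_t^2(1+\gamma_t)=(1-\theta^2)\ln K$, we get
\begin{equation}\label{eq:growth}
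\E_t\Big[\sum_j p_j e^{\delta_t(h-\hat\ell_j)}\Big]
\le e^{\delta_t h}\Big(1-\delta_t h+\frac{\delta_t^2}{2}(1+\gamma_t)\Big)
\le K^{(1-\theta^2)/2}\le K^{1-\theta}.
\end{equation}
By \eqref{eq:rule}, $p_j$ is proportional to $w_j(t-1)^\theta$. Hence, when we sum \eqref{eq:update} over $j$ and apply \eqref{eq:growth}, the powers of $K$ cancel and $\E_t[W_t]\le\sum_j w_j(t-1)^\theta$. Bernoulli's inequality now gives the recursion
\begin{equation}\label{eq:recursion}
\E_t[W_t]\le\theta\,W_{t-1}+(1-\theta)K.
\end{equation}

As $S_t$ is fixed before the draws at time $t$, \eqref{eq:recursion} says that $\E_t\big[\sqrt{S_t}\,(W_t-K)\big]\le\sqrt{S_{t-1}}\,(W_{t-1}-K)$. These variables are bounded, because $t\le S_t\le(K+1)t$ and $r_j(t)\le t$. Since $S_0=0$, it follows that $\E\big[\sqrt{S_T}\,(W_T-K)\big]\le0$. Finally, for every arm $k$,
\[
W_T-K\ \ge\ w_k(T)-K\ =\ K\big(e^{\delta_T r_k(T)-2\ln K}-1\big)\ \ge\ K\big(\delta_T r_k(T)-2\ln K\big).
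\]
Multiplying by $\sqrt{S_T}/(K\sqrt{\ln K})$ and taking expectations yields $\E\big[r_k(T)-2\sqrt{S_T\ln K}\big]\le0$, which is \eqref{eq:bound}.
\end{proof}

\subsection{Comparison to Alternate Approaches}

The proof in \cite{CS2017} passes through the bound
\begin{equation}\label{eq:old}
R\le\E\left[\frac{\ln K}{\delta_T}+\frac12\sum_{t=1}^T\delta_t(1+\gamma_t)\right].
\end{equation}
So do the shortest alternatives we know, which are obtained by adapting \cite{GO2007,CZ2010,KNV2016} to this model. To reach \eqref{eq:old}, one bounds the change of a potential in one step, compares the potentials for two different parameters by a power-mean inequality, and accumulates the errors. To pass from \eqref{eq:old} to \eqref{eq:bound}, one needs the summation lemma \cite[Lemma 3.5]{ACG2002}. In \cite{CS2017}, two further lemmas on products are used to obtain \eqref{eq:info}.

The proof above has no counterpart of \eqref{eq:old}. The error of each step is cancelled within that step, so there is no sum to estimate. The total weight enters linearly, so the change of parameter is handled one arm at a time by a scalar inequality.

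We do not claim that the elementary ingredients are new. The second-order estimate in \eqref{eq:growth} is the usual one for $\EXPThree$. The concavity of $x^\theta$ also underlies the power-mean inequality, and $1-\theta^2\le2(1-\theta)$ also underlies the summation lemma. The saving is that, with the right scaling, these scalar facts suffice without the results that are normally built from them.

\subsection{A Solution Without Look-Ahead}

The last paragraph of the proof of Theorem~\ref{thm:main} derives \eqref{eq:bound} from \eqref{eq:recursion} alone. It therefore suffices to establish \eqref{eq:recursion} for the new rule.

\begin{proof}[Proof of Theorem~\ref{thm:causal}]
We keep the notation of Section~\ref{sec:proof}; Equations \eqref{eq:update} and \eqref{eq:info} still hold. At $t=1$ both rules are uniform, so \eqref{eq:recursion} holds as before. Let $t\ge2$, and put $\delta=\delta_{t-1}$ and $\rho=1/\theta-1$. Now $p_j=w_j(t-1)/W_{t-1}$, and \eqref{eq:update} reads
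\[
w_j(t)=\Big(W_{t-1}\,K^{-\rho}\,p_j\,e^{\delta(h-\hat\ell_j)}\Big)^{\theta}.
\]
By Bernoulli's inequality, \eqref{eq:recursion} follows once we show that
\begin{equation}\label{eq:growth2}
\E_t\Big[\sum_j p_je^{\delta(h-\hat\ell_j)}\Big]\le K^{\rho}.
\end{equation}

The function $f(y)=y/(2+2y/3)$ is increasing and concave for $y\ge0$, and it satisfies $e^{-y}\le1-y+yf(y)$. Indeed, this Pad\'e bound is equivalent to $(6-4y+y^2)e^y\ge6+2y$. The two sides have the same value and slope at $0$, and the left side has second derivative $y^2e^y\ge0$.

Apply the bound with $y=\delta\hat\ell_j\le\delta/p'_j$, and let $x=\delta(1+\gamma_t)$. Using $\E_t[\hat\ell_j]=\ell_j\le1$, then Jensen's inequality and \eqref{eq:info}, we get
\[
\E_t\Big[\sum_j p_je^{-\delta\hat\ell_j}\Big]
\le1-\delta h+\delta\sum_jp_jf(\delta/p'_j)
\le1-\delta h+\delta f(x)
\le e^{-\delta h+\delta f(x)}.
\]
It remains to check that $\delta f(x)\le\rho\ln K$. We have
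\[
\rho(2+\rho)=\frac1{\theta^2}-1=\frac{1+\gamma_t}{S_{t-1}}=\frac{\delta x}{\ln K}.
\]
In particular $\rho\le\delta x/(2\ln K)=x/(2\sqrt{S_{t-1}\ln K})\le2x/3$, because $S_{t-1}\ln K\ge\ln2>9/16$. Therefore
\[
\delta f(x)=\frac{\delta x}{2+2x/3}\le\frac{\delta x}{2+\rho}=\rho\ln K,
\]
which proves \eqref{eq:growth2}.
\end{proof}

\begin{rem}
The neighbors enter both proofs only through the probabilities $p'_j$, the bound \eqref{eq:info}, and the fact that $1\le 1+\gamma_t\le K+1$. The proofs therefore also apply to the arm-network setting of \cite{MS2011,ACGM2013}, in which the selected arm is always observed, with $Q_t=\sum_jp_j(t)/p'_j(t)\in[1,K]$ in place of $1+\gamma_t$. The rule without look-ahead then has regret at most $\E\big[2\sqrt{\ln K\sum_tQ_t}\big]$, even if each arm-network, fixed before the draw, is revealed only after it.
\end{rem}

\section{Conclusion \& Future Work}

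The regret bound for $\EXPN$ follows from the single recursion \eqref{eq:recursion} for the total weight. The recursion continues to hold when the individual uses only what she has already observed, so the bound of \cite{CS2017} is attained, constant included, under the information constraints of their model.

The recursion controls only an expectation. It would be interesting to know whether an equally short argument, perhaps with the biased estimator of \cite{KNVM2014}, gives a bound in terms of $\sum_t\gamma_t$ that holds with high probability.

\appendix

\section{Rewards Versus Losses}
\label{sec:rewards}

This appendix justifies the use of losses in Section~\ref{sec:alg}. It is not needed for either theorem. Let $\hat g_j(t)=g_j(t)/p'_j(t)$ if arm $j$ is observed at time $t$, and let $\hat g_j(t)=0$ otherwise.

\begin{prop}
The rule $p_j(t)\propto\exp\big(\delta_t\sum_{c<t}\hat g_j(c)\big)$ can have regret at least $T/4-o(1)$, already for $K=2$ and $b=1$.
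\end{prop}

\begin{proof}
Let $T$ be a multiple of $4$, and let the neighbor always select arm $1$. Set $g_1(t)=1/2$ for all $t$. Set $g_2(t)=0$ for $t\le T/4$ and $g_2(t)=1$ afterwards.

Then $\hat g_1(t)=1/2$ for all $t$, while $\hat g_2(t)=0$ until the individual first selects arm $2$ after time $T/4$. Since $\gamma_t\le2$, we have $\delta_t\ge\sqrt{\ln2/(3T)}$. Hence at any time $t>T/4$, if that first selection has not yet occurred,
\[
p_2(t)\le e^{-\delta_tT/8}\le\varepsilon,\qquad\text{where }\varepsilon=e^{-\sqrt{(T\ln2)/192}}.
\]
With probability at least $1-T\varepsilon$ the selection never occurs, and then she collects at most $T/2$. Her expected reward is therefore at most $T/2+T^2\varepsilon$, whereas arm $2$ collects $3T/4$.
\end{proof}

\end{document}
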